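\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xt}{X_{\mathrm{test}}}
\newcommand{\Yt}{Y_{\mathrm{test}}}
\newcommand{\ncal}{n_{\mathrm{cal}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{A Fourth-Root Law for Robust Conformal Prediction\\ with Many Lipschitz Scores}
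\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz networks make robust Conformal Prediction (CP) cheap, because each score carries its own certificate. Often, however, $k$ scores must share one certificate, either because they feed an uncertified model or because they come from a common feature extractor. The usual bounds then lose a factor $\sqrt{k}$. We prove that for Euclidean attacks the optimal dimension-free loss is $k^{1/4}$ in both situations. First, we introduce \emph{feedback smoothing}, which answers $k$ adaptively chosen Lipschitz queries with error $O(\sigma k^{1/4})$ at any fixed confidence level. The whole sequence of answers has essentially the certificate of a single Gaussian smoothing at noise level $\sigma$. Any model built on these answers can then be conformalized robustly, with one run per input. Second, any robust predictor with sets of size $k$ can be matched by a deterministic $1$-Lipschitz feature extractor of dimension-free width, at a loss of $O(k^{1/4})$ in radius. Both rates are optimal. We also show that Gaussian smoothing and linear classification layers cannot improve on $\sqrt{k}$.
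\end{abstract}

\section{Introduction}

A neural network used in a safety-critical system should say how uncertain it is. Conformal Prediction (CP) does so by returning a set of labels that contains the true one with a prescribed probability \citep{vovk}. Small adversarial perturbations can void this guarantee. Robust CP restores it, originally by randomized smoothing \citep{gendler} or by formal verification \citep{jeary}.

\citet{massena} showed that Lipschitz networks offer a much cheaper route. If every score is $1$-Lipschitz, raising the conformal threshold by $\epsilon$ protects against all attacks of size $\epsilon$, whatever the input dimension. They identify the loss of model agnosticism as a limitation of this method, called \emph{lip-rcp}. Their networks also have a specific form, with one Lipschitz feature extractor common to all classes.

Both points lead to the same question: \emph{what does it cost to certify $k$ Lipschitz scores together?} If an arbitrary model is to select and combine the scores, their joint distribution must be made insensitive to attacks. Gaussian composition achieves this with noise proportional to $\sqrt{k}$ \citep{lyu}. If one Euclidean feature vector is to carry the scores of all $k$ labels in a prediction set, stacking them gives the Lipschitz constant $\sqrt{k}$. This second cost does not arise in classification, where $k=1$, but the robust sets reported by \citet{massena} on ImageNet contain $111$ labels on average.

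We show that the optimal cost is $k^{1/4}$. Our contributions, summarized in Table~\ref{tab:rates}, are the following.
\begin{enumerate}
\item We give a mechanism that answers $k$ adaptive $1$-Lipschitz queries with error $O(\sigma(k\ln(2/\delta))^{1/4})$ and satisfies the Gaussian smoothing certificate up to an additive $\delta$ (Theorem~\ref{thm:feedback}). It yields coverage bounds for vanilla CP over a whole range of attack budgets, for any downstream model and without an auditing set.
\item We construct shared $1$-Lipschitz features with which \emph{lip-rcp} returns subsets of the sets of any given predictor. If that predictor is robust at radius $R$ with sets of size $k$, the certified radius is $R/(10k^{1/4})$ (Theorem~\ref{thm:features}).
\item We prove that no mechanism, and no extractor of dimension-free width, has a better exponent. Beyond radius of order $R/k^{1/4}$, certified sets can be as large as those of random guessing (Theorems~\ref{thm:lowernoise} and~\ref{thm:lowerfeatures}).
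\item We prove that Gaussian smoothing, with any denoiser, and linear classification layers, at any width, lose $\sqrt{k}$ in the worst case.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{llc}
\toprule
Shared certificate & Method & Worst-case loss\\
\midrule
Randomized & Gaussian smoothing and its compositions & $\Theta(k^{1/2})$\\
 & best possible (feedback smoothing) & $\Theta(k^{1/4})$\\
\midrule
Deterministic & Lipschitz features, linear heads & $\Theta(k^{1/2})$\\
 & best possible (prototype heads) & $\Theta(k^{1/4})$\\
\bottomrule
\end{tabular}
\caption{Loss in high dimension, at fixed confidence. In the first two rows it is the error per query divided by $\sigma$. In the last two it is $R$ divided by the certified radius.}
\label{tab:rates}
\end{table}

\section{Background and Related Works}

\subsection{Split Conformal Prediction}

Inputs lie in $\R^d$ and labels in $\Y=\{1,\dots,K\}$, with $K\ge2$. Vector norms are Euclidean, $\B_\epsilon(x)$ is the closed ball of radius $\epsilon$, and $\Phi$ is the standard normal distribution function.

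Given a non-conformity score $s(x,y)$ and $\ncal$ calibration pairs, let $q_\alpha$ be the $\lceil(\ncal+1)(1-\alpha)\rceil$-th smallest calibration score, where $1/(\ncal+1)\le\alpha<1$. Vanilla CP returns $\C_\alpha(x)=\{y:s(x,y)\le q_\alpha\}$. If the calibration and test scores are exchangeable, then \citep{vovk}
\begin{equation}\label{eq:cp}
\Prob\big(\Yt\in\C_\alpha(\Xt)\big)\ge1-\alpha .
\end{equation}

\subsection{Robust Conformal Prediction}

Robust CP asks for the same coverage when $\Xt$ is replaced by any $\tilde X\in\B_\epsilon(\Xt)$. When each $s(\cdot,y)$ is $1$-Lipschitz, this holds for the \emph{lip-rcp} set
\begin{equation}\label{eq:liprcp}
\overline{\C}_{\alpha,\epsilon}(x)=\{y:s(x,y)\le q_\alpha+\epsilon\}.
\end{equation}
Likewise, the coverage of vanilla CP under attack is at least $\Prob(s(\Xt,\Yt)\le q_\alpha-\epsilon)$. The audit of \citet{massena} bounds this quantity from held-out data, for all $\epsilon$ at once.

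\subsection{Related Works}

\paragraph{Randomized certificates}
Gaussian noise on the input or on a Lipschitz layer certifies everything computed afterwards \citep{lecuyer,cohen}. \citet{rcp1} showed that one noisy evaluation suffices for robust CP. The closest work to Section~\ref{sec:noise} is Adaptive Randomized Smoothing \citep{lyu}, which rests on Gaussian differential privacy \citep{dong}. There, steps with noise levels $\sigma_t$ compose to the level $(\sum_t\sigma_t^{-2})^{-1/2}$. For $k$ Lipschitz queries this gives error $\sigma\sqrt{k}$, while noise on the input gives $\sigma\sqrt{d}$. We know of no earlier dimension-free bound of smaller order than $\sqrt{k}$, even for non-adaptive queries.

\paragraph{Differential privacy}
For datasets under the Hamming distance, the rate $\sqrt{k}$ is optimal \citep{buv}. That distance is a squared Euclidean distance, which already suggests the exponent $1/4$. Algorithms for adaptive linear queries update a public synthetic point \citep[e.g.,][]{nikolov}, whereas we move the hidden input, as an extended Kalman filter would. Contraction of hidden states also underlies amplification by iteration \citep{feldman}. The last step of our analysis is the fully adaptive composition of \citet{smith}.

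\paragraph{Lipschitz features}
Networks with $1$-Lipschitz layers approximate every Euclidean $1$-Lipschitz map on compact sets \citep{goujon,murari}. These theorems concern maps that are already jointly $1$-Lipschitz, and \citet{murari} note the square-root loss from stacking scalar networks. \citet{khan} train Lipschitz networks with prototype classifiers. \citet{lin} approximate smoothing by passing Gaussian noise through a linearized network. A similar Gaussian appears in Section~\ref{sec:features}.

\paragraph{Metric embeddings}
Our dimension reduction step follows \citet{gottlieb}. Our fourth-root lower bounds draw on quotients by codes \citep{khot}, metric cotype \citep{mendel}, random Cayley graphs \citep{alon}, and the square-root metrics found in Wasserstein spaces \citep{andoni}. The square-root lower bounds adapt standard information arguments \citep{kremer,bunsteinke}.

\paragraph{Paper Outline.}
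Section~\ref{sec:noise} treats randomized certificates and Section~\ref{sec:features} deterministic ones. Section~\ref{sec:lower} states the lower bounds. The longer proofs are in the appendices.

\section{Certifying Adaptive Pipelines with Fourth-Root Noise}
\label{sec:noise}

\subsection{Setting: Lipschitz Queries Under Attack}

A \emph{pipeline} accesses the input through $k$ queries. At step $t$ it chooses a $1$-Lipschitz function $f_t:\R^d\to\R$, based on the previous answers $W_1,\dots,W_{t-1}$. The rule making this choice is arbitrary, and could be a transformer or a decision tree.\footnote{We only require $f_t(x)$ to be jointly measurable in $x$ and the previous answers. Randomized pipelines are handled by conditioning on their seed.}

A \emph{mechanism} holds the input $x$ and returns a random answer $W_t$ to each query. We write $P_x$ for the law of $W=(W_1,\dots,W_k)$. The \emph{error} of the mechanism is
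\[
\sup_{x\in\R^d}\ \max_{t\le k}\ \big(\E\,(W_t-f_t(x))^2\big)^{1/2}.
\]

For $\mu\ge0$, let $\Gamma_\mu(p)=\Phi(\Phi^{-1}(p)-\mu)$ if $p\in(0,1]$, and $\Gamma_\mu(p)=0$ if $p\le0$. This function is convex and non-decreasing in $p$, and non-increasing in $\mu$.

\begin{definition}[Stability]\label{def:stable}
Let $\sigma>0$, $\delta\in(0,1/2]$ and $\Lambda=\ln(2/\delta)$. A mechanism is \emph{$(\sigma,\delta)$-stable} if, for all Borel sets $E\subseteq\R^k$ and all $x,x'$ with $\|x-x'\|\le\sigma\sqrt\Lambda$,
\[
P_{x'}(E)\ \ge\ \Gamma_{\|x-x'\|/\sigma}\big(P_x(E)-\delta\big).
\]
\end{definition}

Without $\delta$, this is the certificate of \citet{cohen} for input noise $N(0,\sigma^2I)$. It transfers to CP by the convexity argument of \citet{rcp1}.

\begin{proposition}\label{prop:coverage}
Run a $(\sigma,\delta)$-stable mechanism once per example, with independent noise, on exchangeable data. Apply vanilla CP with any measurable score of $(W,y)$. Then for every $\epsilon\le\sigma\sqrt\Lambda$ and every attack $\tilde X\in\B_\epsilon(\Xt)$ chosen before the test noise is drawn,
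\[
\Prob\big(\Yt\in\C_\alpha(\tilde X)\big)\ \ge\ \Gamma_{\epsilon/\sigma}(1-\alpha-\delta).
\]
\end{proposition}

\begin{proof}
Condition on the calibration runs and on $(\Xt,\Yt,\tilde X)$. Let $E$ be the set of answers for which $\Yt$ has score at most $q_\alpha$. Then $P_{\tilde X}(E)\ge\Gamma_{\epsilon/\sigma}(P_{\Xt}(E)-\delta)$. Take expectations, and apply Jensen's inequality and \eqref{eq:cp}.
\end{proof}

\subsection{Feedback Smoothing}

Our mechanism needs queries of bounded curvature. The following classical fact, reproved in Appendix~\ref{app:feedback}, provides this at a cost that does not depend on $d$.

\begin{lemma}[\citealp{lasry}]\label{lem:ll}
Let $f:\R^d\to\R$ be $1$-Lipschitz and $\tau>0$. The function
\[
f^\tau(x)=\sup_z\ \inf_w\ \Big\{f(w)+\frac{\|w-z\|^2}{4\tau}-\frac{\|x-z\|^2}{2\tau}\Big\}
\]
is $1$-Lipschitz, has a $(1/\tau)$-Lipschitz gradient, and satisfies $\max\{f-\tau,\inf f\}\le f^\tau\le f$.
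\end{lemma}

Fix a noise level and a step size,
\begin{equation}\label{eq:params}
\tau=5\sigma(k\Lambda)^{1/4},\qquad \eta=2\sigma^2/\tau^2 .
\end{equation}
\emph{Feedback smoothing} keeps a hidden point, starting from $x_1=x$. On receiving $f_t$, it sets $F_t=f_t^\tau$, draws a fresh $\xi_t\sim N(0,1)$, and computes
\begin{equation}\label{eq:mechanism}
W_t=F_t(x_t)+\tau\xi_t,\qquad
x_{t+1}=x_t+\eta\,\big(W_t-F_t(x_t)\big)\,\nabla F_t(x_t).
\end{equation}
Thus the hidden point moves so as to agree slightly better with the noisy answer just released.

\begin{theorem}\label{thm:feedback}
For all $d,k\ge1$, $\sigma>0$, $\delta\in(0,1/2]$ and every pipeline, feedback smoothing is $(\sigma,\delta)$-stable and has error at most
\[
8\,\sigma\,\big(k\ln(2/\delta)\big)^{1/4}.
\]
Moreover, $\E\max_t|W_t-f_t(x)|\le\tau\big(2+\sqrt{2\ln(2k)}\big)$ for every $x$.
\end{theorem}

The proof is in Appendix~\ref{app:feedback}. It follows the hidden points of two inputs along the same sequence of answers. An answer that helps to distinguish the two points also pulls them together. Their squared distance falls in proportion to the information released, so their initial distance bounds the total information. Curvature perturbs their distance by a random relative amount of order $\eta$ per step. This is harmless while $\eta\sqrt{k}$ is small, that is, while $\tau\gtrsim\sigma k^{1/4}$.

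\paragraph{Interpretation}
Only the components that touch the input need a Lipschitz bound. Routing, aggregation and the conformal score are unconstrained. A pipeline that tolerates answer errors of size $\rho$ can be certified at a radius of order $\rho/k^{1/4}$, up to logarithmic factors, where Gaussian composition gives $\rho/\sqrt{k}$. If $\nabla f_t$ is already $(1/\tau)$-Lipschitz, the proof allows $F_t=f_t$. Each answer then costs one forward pass and one backward pass.

\section{Robust Sets from a Shared Lipschitz Feature Extractor}
\label{sec:features}

\subsection{Setting: One Extractor and Many Heads}

\begin{definition}[Shared score]
A \emph{shared score of width $m$} has the form $s(x,y)=h_y(\varphi(x))$, where the extractor $\varphi:\R^d\to\R^m$ and all heads $h_y:\R^m\to\R$ are $1$-Lipschitz. The heads are \emph{linear} if $h_y(z)=\langle w_y,z\rangle+b_y$ with $\|w_y\|\le1$. They are \emph{prototype heads} if $h_y(z)=\dist(z,Z_y)+b_y$ for finite sets $Z_y$.
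\end{definition}

The networks of \citet{massena} have linear heads, followed by a monotone sigmoid. We compare shared scores with an arbitrary set predictor $\C:\R^d\to2^{\Y}$, for instance an optimal one. For $R>0$ and $1\le k\le K$, let
\[
\mathcal{G}=\big\{(x,y):\ |\C(x)|\le k\ \text{ and }\ y\in\C(x')\text{ for all }x'\in\B_R(x)\big\}
\]
be the set of examples that $\C$ covers robustly with at most $k$ labels.

With $m=d$ nothing is lost: take $\varphi$ to be the identity and $h_y$ the distance to $\{x:(x,y)\in\mathcal{G}\}$. Extractors normally reduce the dimension, so we ask for a width that does not depend on $d$.

\subsection{Matching an Arbitrary Robust Predictor}

\begin{theorem}\label{thm:features}
For all $\C$, $R$ and $k$, there is a shared score of width $O(k^2\ln K)$ such that
\begin{equation}\label{eq:margin}
s(x,y)\le0\ \text{ if }(x,y)\in\mathcal{G},\qquad s(x,y)>r\ \text{ if }y\notin\C(x),
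\end{equation}
in each of the following two cases:
\begin{enumerate}
\item[(a)] with prototype heads and $r=R/(10k^{1/4})$;
\item[(b)] with linear heads and $r=R/(5\sqrt{k})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:features}. For (a), we smooth the label indicators into a map $f$ with Jacobian $J$, and represent $x$ by the Gaussian law
\[
N\big(2f(x),\ I+k^{-1/2}J(x)J(x)^\top\big).
\]
Its covariance is large in exactly the directions in which an attack can move many scores together. The features are a low-dimensional image of the square root of its density.

\begin{corollary}\label{cor:sets}
Suppose the data are i.i.d., $\mathcal{G}$ contains an event of probability $1-\alpha+\beta$ with $\beta>0$, and $\ncal\ge2/\beta$. For either score of Theorem~\ref{thm:features}, the sets \eqref{eq:liprcp} have robust coverage $1-\alpha$. With probability at least $1-e^{-\ncal\beta^2/2}$, they also satisfy
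\[
\overline{\C}_{\alpha,\epsilon}(x)\subseteq\C(x)\qquad\text{for all }x\in\R^d\text{ and all }\epsilon\le r .
\]
\end{corollary}

\begin{proof}
Coverage holds because the score is $1$-Lipschitz. By Hoeffding's inequality, with the stated probability at least $\ncal(1-\alpha+\beta/2)\ge(\ncal+1)(1-\alpha)$ calibration scores are non-positive. Then $q_\alpha\le0$, and \eqref{eq:margin} gives the inclusion.
\end{proof}

\paragraph{Interpretation}
The loss depends only on the number of labels that are plausible at once, and not on $d$ or $K$. The inclusion holds at every input, so it also controls set size under attack. GroupSort networks with $1$-Lipschitz affine layers are uniformly dense in the $1$-Lipschitz maps on any compact set \citep[Corollary~4.1]{murari}. Our proof leaves slack in \eqref{eq:margin}, so on a compact domain $\varphi$ can be taken to be such a network.

\section{Matching Lower Bounds}
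\label{sec:lower}

In this section $c$ and $\delta_0<1$ are positive absolute constants. Parts (a) are proved in Appendix~\ref{app:fourth} and parts (b) in Appendix~\ref{app:square}.

\subsection{Randomized Certificates}

\begin{theorem}\label{thm:lowernoise}
Let $k\ge4$, $d\ge ck\ln^2k$ and $\epsilon,\sigma>0$.
\begin{enumerate}
\item[(a)] There are $k$ fixed $1$-Lipschitz queries on which every mechanism satisfying $\TV(P_x,P_{x'})\le\delta_0$ whenever $\|x-x'\|\le\epsilon$ has error at least $\epsilon k^{1/4}/40$.
\item[(b)] There are $k$ fixed $1$-Lipschitz queries on which every mechanism satisfying $\KL(P_x\,\|\,P_{x'})\le\|x-x'\|^2/(2\sigma^2)$ for all $x,x'$ has error at least $\sigma\sqrt{k}/8$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation}
Since $\Gamma_\mu(p)\ge p-\mu/2$, a $(\sigma,\delta)$-stable mechanism with $\delta\le\delta_0/2$ satisfies the hypothesis of (a) with $\epsilon=\delta_0\sigma$. Theorem~\ref{thm:feedback} is therefore optimal in $k$, and adaptivity does not change the rate.

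The hypothesis of (b) holds for Gaussian noise on the input or on any $1$-Lipschitz layer, followed by arbitrary processing. By the chain rule, it also holds for adaptive compositions of such steps with $\sum_t\sigma_t^{-2}\le\sigma^{-2}$. The proof of (b) uses inputs at distance of order $\sigma\sqrt{k}$. Feedback smoothing avoids this bound by giving up the certificate at such distances.

\subsection{Shared Feature Extractors}

Call a distribution on $\R^d\times\Y$ \emph{$(k,R)$-solvable} if some predictor $\C$ has $\E|\C(X)|\le k$ and, almost surely, $Y\in\C(x')$ for all $x'\in\B_R(X)$.

\begin{theorem}\label{thm:lowerfeatures}
Let $4\le k\le K$ and $R>0$.
\begin{enumerate}
\item[(a)] If $m\ge1$ and $d\ge cmK^5$, there is a $(k,R)$-solvable distribution such that every shared score of width $m$ satisfies, for all $q\in\R$ and $\epsilon>0$,
\begin{equation}\label{eq:lower}
\Prob\big(s(X,Y)\le q\big)\ \le\ \frac{\E\,|\{y:s(X,y)\le q+\epsilon\}|}{K}+\frac{cR}{\epsilon k^{1/4}} .
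\end{equation}
\item[(b)] If $k$ divides $K$ and $d\ge ck\ln K$, there is a $(k,R)$-solvable distribution such that every shared score with linear heads, of any width, satisfies \eqref{eq:lower} with the last term replaced by $3\big(R/(\epsilon\sqrt{k})\big)^{1/2}$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation}
Taking $q=q_\alpha$ and averaging over an i.i.d.\ calibration set gives
\[
\E\,|\overline{\C}_{\alpha,\epsilon}(\Xt)|\ \ge\ K\Big(1-\alpha-\frac{cR}{\epsilon k^{1/4}}\Big).
\]
For $\epsilon\gg R/k^{1/4}$, this is essentially the size obtained by ignoring the input. Conversely, by Markov's inequality, Corollary~\ref{cor:sets} applies to every $(k,R)$-solvable distribution with $\beta=\alpha/2$ and with $\min\{K,\lceil2k/\alpha\rceil\}$ in place of $k$. Hence, at fixed $\alpha$, the best worst-case set size passes from at most $k$ to about $(1-\alpha)K$ at a radius of order $R/k^{1/4}$. With linear heads, this happens at $R/\sqrt{k}$.

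Taking $q=q_\alpha-\epsilon$ shows that the coverage certified by the audit of vanilla CP collapses at the same radii. These bounds hold whatever the depth of the extractor, its number of parameters, or the amount of training data.

\section{Discussion}

\paragraph{Conclusion}
Sharing a Euclidean certificate among $k$ Lipschitz scores costs a factor $k^{1/4}$, whether the certificate is randomized or deterministic. Both constructions use the gradients of the scores as well as their values. Definition~\ref{def:stable} is an approximate form of Gaussian differential privacy, so Theorem~\ref{thm:feedback} also improves on square-root composition for privacy with Euclidean neighbors.

\paragraph{Limitations and future work}
Our results concern worst-case rates, and we report no experiments. The constants are not optimized: the bound of Theorem~\ref{thm:feedback} falls below $\sigma\sqrt{k}$ only when $k>8^4\Lambda$. A model that merely thresholds Lipschitz scores needs no noise, since \emph{lip-rcp} already certifies it.

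Feedback smoothing is efficient for queries of certified curvature, but we give no efficient way to compute $f^\tau$ in general. Theorem~\ref{thm:features} is an existence result and does not provide a training method. Theorem~\ref{thm:lowerfeatures}(a) needs a large ratio $d/m$, and we do not know the loss under mild compression. Other attack norms also remain open.

\section*{Impact Statement}

This work is theoretical. Its coverage guarantees are marginal and concern bounded Euclidean attacks. The randomized ones also require that the attacker cannot predict the test noise.

\appendix

\section{Proof of Theorem~\ref{thm:feedback}}
\label{app:feedback}

\subsection{On the regularized queries}

\begin{proof}[Proof of Lemma~\ref{lem:ll}]
Writing $z=x+u$ and $w=x+v$ shows that $f^\tau$ is a supremum of infima of $1$-Lipschitz functions of $x$, hence $1$-Lipschitz. The choice $w=x$ gives $f^\tau\le f$. The choice $z=x$ gives both lower bounds, since $r-r^2/(4\tau)\le\tau$ for all $r$.

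Let $g(z)=\inf_w\{f(w)+\|w-z\|^2/(4\tau)\}$. The function $f^\tau(x)+\|x\|^2/(2\tau)$ is a supremum of affine functions, so it is convex. Also,
\[
f^\tau(x)-\frac{\|x\|^2}{2\tau}=\sup_z\Big\{\Big[g(z)-\frac{\|z\|^2}{4\tau}\Big]-\frac{\|z-2x\|^2}{4\tau}\Big\}.
\]
The bracket is an infimum of affine functions of $z$. The expression in braces is therefore jointly concave in $(x,z)$, and its supremum over $z$ is concave in $x$. We conclude by the standard fact that if both $\|x\|^2/(2\tau)\pm F(x)$ are convex, then $F$ has a $(1/\tau)$-Lipschitz gradient.
\end{proof}

\subsection{Accuracy and stability}

By \eqref{eq:params}, $\eta\sqrt{k\Lambda}=0.08$. Since $\Lambda\ge1$, we also have $\eta\le\eta\sqrt{k}\le0.08$.

\paragraph{Step 1: accuracy}
The process $x_t-x=\eta\tau\sum_{j<t}\xi_j\nabla F_j(x_j)$ is a martingale, and $\E\|x_t-x\|^2\le k\eta^2\tau^2\le(0.08\tau)^2$. Write $W_t-f_t(x)=\tau\xi_t+D_t$. Then $D_t$ is independent of $\xi_t$, and $|D_t|\le\tau+\|x_t-x\|$. The error is thus at most $\tau\sqrt{1+1.08^2}\le8\sigma(k\Lambda)^{1/4}$. The bound on the maximum follows from $\E\max_t|\xi_t|\le\sqrt{2\ln(2k)}$ and from Doob's inequality, which gives $\E\max_t\|x_t-x\|\le0.16\tau$.

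\paragraph{Step 2: one step of two hidden points}
Fix $x,x'$ with $0<\epsilon=\|x-x'\|\le\sigma\sqrt\Lambda$, and run the mechanism on $x$. Along the \emph{same} answers, define $x'_1=x'$ and
\[
x'_{t+1}=x'_t+\eta\big(W_t-F_t(x'_t)\big)\nabla F_t(x'_t).
\]
This is the hidden point that the mechanism would hold on input $x'$, had it given these answers. Set
\[
\Delta_t=x'_t-x_t,\quad a_t=F_t(x'_t)-F_t(x_t),\quad g_t=\nabla F_t(x_t),\quad g'_t=\nabla F_t(x'_t).
\]
All four are functions of $W_1,\dots,W_{t-1}$. By Lemma~\ref{lem:ll},
\[
\|g'_t\|\le1,\qquad |a_t|\le\|\Delta_t\|,\qquad \|g'_t-g_t\|\le\frac{\|\Delta_t\|}{\tau},\qquad |\langle g'_t,\Delta_t\rangle-a_t|\le\frac{\|\Delta_t\|^2}{2\tau}.
\]
Since $W_t-F_t(x'_t)=\tau\xi_t-a_t$,
\begin{equation}\label{eq:delta}
\Delta_{t+1}=(\Delta_t-\eta a_tg'_t)+\eta\tau\xi_t(g'_t-g_t).
\end{equation}
The first term satisfies
\begin{align*}
\|\Delta_t-\eta a_tg'_t\|^2
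&\le\|\Delta_t\|^2-2\eta a_t^2+\eta|a_t|\frac{\|\Delta_t\|^2}{\tau}+\eta^2a_t^2\\
&\le\|\Delta_t\|^2-\eta a_t^2+\frac{\eta\|\Delta_t\|^4}{2\tau^2},
\end{align*}
where we used $uv\le(u^2+v^2)/2$ and $\eta\le1/2$. Define the potential $U_t=\|\Delta_t\|^2+\eta\sum_{j<t}a_j^2$, so that $U_1=\epsilon^2$. Squaring \eqref{eq:delta} gives
\begin{equation}\label{eq:potential}
U_{t+1}-U_t\ \le\ b_t\xi_t+\eta^2\|\Delta_t\|^2\xi_t^2+\frac{\eta\|\Delta_t\|^4}{2\tau^2},
\end{equation}
where $b_t=2\eta\tau\langle\Delta_t-\eta a_tg'_t,\,g'_t-g_t\rangle$ is predictable and $|b_t|\le3\eta\|\Delta_t\|^2$.

\paragraph{Step 3: the potential stays bounded}
Let $t^*$ be the first $t\le k+1$ with $U_t>2\epsilon^2$, and $t^*=\infty$ if there is none. For $t<t^*$ we have $\|\Delta_t\|^2\le2\epsilon^2$. The coefficients $b_t\one\{t<t^*\}$ are therefore predictable and bounded by $6\eta\epsilon^2$. By Chernoff's bound, each of the inequalities
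\[
\sum_{t\le k}b_t\one\{t<t^*\}\xi_t\le6\eta\epsilon^2\sqrt{2k\Lambda},\qquad \sum_{t\le k}\xi_t^2\le6k\Lambda
\]
fails with probability at most $e^{-\Lambda}=\delta/2$. For the second, use $\E e^{\xi_t^2/4}=\sqrt2$.

For $t<t^*$, the last term of \eqref{eq:potential} is at most $2\eta\epsilon^4/\tau^2=\eta^2\epsilon^4/\sigma^2\le\eta^2\Lambda\epsilon^2$. If both inequalities hold and $t^*<\infty$, summing \eqref{eq:potential} over $t<t^*$ yields
\[
\epsilon^2<U_{t^*}-U_1\le\big(6\sqrt2\,\eta\sqrt{k\Lambda}+13\eta^2k\Lambda\big)\epsilon^2<0.8\,\epsilon^2,
\]
which is impossible. So $U_{k+1}\le2\epsilon^2$ with probability at least $1-\delta$. Put $\theta_t=a_t/\tau$ and $\mu=\epsilon/\sigma$. Since $2\epsilon^2/(\eta\tau^2)=\mu^2$, we obtain
\begin{equation}\label{eq:budget}
\Prob\Big(\sum_{t\le k}\theta_t^2\le\mu^2\Big)\ge1-\delta .
\end{equation}

\paragraph{Step 4: the certificate}
Given the earlier answers, $W_t$ has law $N(F_t(x_t),\tau^2)$ under $P_x$ and law $N(F_t(x'_t),\tau^2)$ under $P_{x'}$. Hence
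\[
\frac{dP_{x'}}{dP_x}(W)=\exp\sum_{t\le k}\big(\theta_t\xi_t-\theta_t^2/2\big).
\]
For $t\le k$, let $\bar\theta_t=\theta_t\one\{\sum_{j\le t}\theta_j^2\le\mu^2\}$. Let $\bar\theta_{k+1}=(\mu^2-\sum_{t\le k}\bar\theta_t^2)^{1/2}$, draw an independent $\xi_{k+1}\sim N(0,1)$, and set $S=\sum_{t\le k+1}\bar\theta_t\xi_t$. These coefficients are predictable and their squares sum to $\mu^2$. Successive conditioning gives $\E e^{uS-u^2\mu^2/2}=1$ for all real $u$, so $S\sim N(0,\mu^2)$.

Let $A=\{W\in E\}\cap\{\sum_{t\le k}\theta_t^2\le\mu^2\}$. On $A$ we have $\bar\theta_t=\theta_t$ for $t\le k$. Integrating out $\xi_{k+1}$ therefore gives
\[
P_{x'}(E)\ \ge\ \E\Big[\one_A\frac{dP_{x'}}{dP_x}(W)\Big]=\E\big[\one_Ae^{S-\mu^2/2}\big].
\]
Among events of probability $p$, the last expectation is smallest for $\{S\le\mu\Phi^{-1}(p)\}$, where it equals $\Gamma_\mu(p)$. By \eqref{eq:budget}, $\Prob(A)\ge P_x(E)-\delta$. This proves stability. \qed

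\section{Proof of Theorem~\ref{thm:features}}
\label{app:features}

We use two standard facts here and in the later appendices.
\begin{enumerate}
\item[(F1)] For any $n\ge2$ points of a Hilbert space, there is a $1$-Lipschitz map from the whole space to $\R^{O(\ln n)}$ that multiplies each of their pairwise distances by at least $0.9$ \citep{jl,kirszbraun}.
\item[(F2)] For $t\in(0,1)$, there are $n$ unit vectors in dimension $O(t^{-2}\ln(2n))$ whose pairwise inner products are smaller than $t$ in absolute value. Random sign vectors work, by Hoeffding's inequality.
\end{enumerate}

\paragraph{Step 1: sparse label functions}
By scaling, assume $R=4$. Let
\[
v_y(x)=\min\big\{4,\ \dist(x,\{x':y\notin\C(x')\})\big\},
\]
where the distance to the empty set is infinite. Let $v_*(x)$ be the $(k+1)$-th largest of these numbers, or $0$ if $k=K$. Set $u_y=\frac12(v_y-v_*)_+$.

Order statistics of $1$-Lipschitz functions are $1$-Lipschitz. So each $u_y$ is $1$-Lipschitz with values in $[0,2]$, and at most $k$ of them are nonzero at any point. If $y\notin\C(x)$, then $v_y(x)=u_y(x)=0$. If $(x,y)\in\mathcal{G}$, then $v_y(x)=4$ and $v_*(x)=0$, so $u_y(x)=2$.

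\paragraph{Step 2: linear heads}
By (F2), take unit vectors $w_y$ in dimension $O(k^2\ln K)$ with inner products at most $1/(8k)$ in absolute value. Let $\varphi_0=\sum_yu_yw_y$. The vector $u(x)-u(x')$ has at most $2k$ nonzero entries, so
\[
\|\varphi_0(x)-\varphi_0(x')\|^2\le\Big(2k+\frac{(2k)^2}{8k}\Big)\|x-x'\|^2=\frac{5k}{2}\|x-x'\|^2 .
\]
Also $|\langle w_y,\varphi_0(x)\rangle-u_y(x)|\le1/4$. Take $\varphi=\varphi_0/\sqrt{5k/2}$ and
\[
s(x,y)=\frac{7/4-\langle w_y,\varphi_0(x)\rangle}{\sqrt{5k/2}} .
\]
This score is non-positive on $\mathcal{G}$. When $y\notin\C(x)$, it is at least $1.5/\sqrt{5k/2}>4/(5\sqrt{k})$. This proves (b).

\paragraph{Step 3: a Gaussian representation}
Let $f_y$ be the regularization of $u_y$ from Lemma~\ref{lem:ll} with $\tau=1$. Then $0\le f_y\le u_y$, and $f_y(x)\ge1$ for $(x,y)\in\mathcal{G}$. Wherever $u_y$ vanishes, $f_y$ attains its minimum $0$, so $\nabla f_y$ vanishes too. The Jacobian $J(x)$ of $f=(f_y)_y$ thus has at most $k$ nonzero rows. Each row has norm at most $1$ and is $1$-Lipschitz in $x$. In Frobenius norm,
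\[
\|J(x)-J(x')\|_F\le\sqrt{2k}\,\|x-x'\|.
\]
Let $\lambda=\sqrt{k}$ and $\Sigma=I+JJ^\top/\lambda$. Let $\Psi(x)\in L^2(\R^K)$ be the square root of the density of $N(2f(x),\Sigma(x))$.

Along a Lipschitz path of Gaussians $N(\nu,\Sigma)$, the squared $L^2$ speed of the square root of the density is, almost everywhere, a quarter of the Fisher information:
\begin{equation}\label{eq:fisher}
\tfrac14\Big(\|\Sigma^{-1/2}\dot\nu\|^2+\tfrac12\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|_F^2\Big).
\end{equation}
Move $x$ along a line with unit direction $e$. Then $\dot\nu=2Je$ and $\dot\Sigma=(\dot JJ^\top+J\dot J^\top)/\lambda$, with $\|\dot J\|_F\le\sqrt{2k}$. In operator norm, $\|\Sigma^{-1/2}\|\le1$ and $\|\Sigma^{-1/2}J\|\le\sqrt\lambda$. So \eqref{eq:fisher} is at most $\frac14(4\lambda+4k/\lambda)=2\sqrt{k}$. Hence $\Psi$ is $\sqrt2\,k^{1/4}$-Lipschitz.

Now let $(x,y)\in\mathcal{G}$ and $y\notin\C(x')$. The $y$-th marginal at $x'$ is $N(0,1)$. At $x$ it is $N(a,b^2)$ with $a\ge2$ and $b^2\le2$. The Hellinger affinity can only increase under marginalization, so
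\[
\langle\Psi(x),\Psi(x')\rangle\le\sqrt{\frac{2b}{1+b^2}}\,\exp\Big(-\frac{a^2}{4(1+b^2)}\Big)\le e^{-1/3}.
\]
Both vectors have unit norm. Therefore
\begin{equation}\label{eq:separation}
\|\Psi(x)-\Psi(x')\|\ge\sqrt{2-2e^{-1/3}}>0.75 .
\end{equation}

\paragraph{Step 4: reducing the dimension}
The function $\Psi(x)$ is determined by a set of $k$ labels, by $k$ means in $[0,4]$, and by $k^2$ entries of $\Sigma-I$ in $[-1,1]$. Suppose two inputs have the same set of labels and parameters that differ by at most $1/(50k)$. Apply \eqref{eq:fisher} on the segment between their parameters, along which $\Sigma\succeq I$. This shows that their images are within $0.02$ of each other. So $\Psi(\R^d)$ has a $0.02$-net $\mathcal{N}$ of size at most $K^k(200k)^{k+k^2}$.

Let $\Pi$ be the map given by (F1) for $\mathcal{N}$. Its range has dimension $O(k^2\ln K)$. Let $\mathcal{N}_y$ be the set of net points within $0.02$ of some $\Psi(x)$ with $(x,y)\in\mathcal{G}$. Define
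\[
\varphi=\frac{\Pi\circ\Psi}{\sqrt2\,k^{1/4}},\qquad
s(x,y)=\frac{\dist\big(\Pi(\Psi(x)),\Pi(\mathcal{N}_y)\big)-0.02}{\sqrt2\,k^{1/4}} .
\]
If $\mathcal{N}_y$ is empty, use instead one prototype far from the bounded set $\varphi(\R^d)$. This is a shared score with prototype heads, and it is non-positive on $\mathcal{G}$.

If $y\notin\C(x')$, then by \eqref{eq:separation} the net point closest to $\Psi(x')$ is at distance at least $0.71$ from $\mathcal{N}_y$. Hence
\[
s(x',y)\ge\frac{0.9\cdot0.71-0.04}{\sqrt2\,k^{1/4}}>\frac{0.42}{k^{1/4}}>\frac{R}{10k^{1/4}} .
\]
This proves (a). \qed

\section{Proofs of Theorems~\ref{thm:lowernoise}(a) and~\ref{thm:lowerfeatures}(a)}
\label{app:fourth}

Both proofs use a latent variable on a discrete torus. Moving one of its coordinates by $\sqrt{k}$ will require an input perturbation of size $k^{1/4}$. Yet the classes will be at bounded distance in every Hilbert representation that depends only on the latent variable.

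\subsection{A Fourier inequality on the torus}

Let $4\le k\le K$, and set
\[
n=\lceil\sqrt{k}\rceil,\qquad L=\lceil\log_2(4K/k)\rceil,\qquad M=8Ln,\qquad \G=(\Z_M^L)^K .
\]
Note that $4K/k\le2^L\le8K/k$. An element $\theta\in\G$ has one component $\theta_y\in\Z_M^L$ per label. Let $A=\{0,\dots,M/2-1\}^L$. Draw $Y$ uniformly from $\Y$, and then $\Theta$ uniformly from $\{\theta:\theta_Y\in A\}$. Let $Y'$ be a uniform label independent of everything else.

We write $\E_0$ for the uniform average over $\G$, and take Fourier coefficients with respect to it. Frequencies $\omega$ have integer coordinates in $(-M/2,M/2]$. Define
\[
\lambda_y(\omega)=\sum_{l\le L}\big(1-\cos(2\pi\omega_{y,l}/M)\big),\qquad
\lambda=\sum_y\lambda_y,\qquad \bar\lambda=\min\{1,\lambda\}.
\]

\begin{lemma}\label{lem:generators}
Let $N=\lfloor360KL\ln M\rfloor+1$. There are $g_1,\dots,g_N\in\{-1,0,1\}^{KL}$ that generate $\G$ and satisfy
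\[
\frac1N\sum_{i\le N}\big(1-\cos(2\pi\langle\omega,g_i\rangle/M)\big)\ge\frac{\bar\lambda(\omega)}6\qquad\text{for all }\omega .
\]
\end{lemma}

\begin{proof}
Let $g$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Fix $\omega\ne0$, and put $u=2\pi\omega/M$ and $V=1-\cos\langle u,g\rangle$. Then
\[
\E V=1-\prod_j\frac{1+\cos u_j}{2}\ge1-e^{-\lambda/2}\ge\bar\lambda/3 .
\]
We also have $V\le\min\{2,\langle u,g\rangle^2/2\}$, $\E\langle u,g\rangle^4\le\frac34\|u\|^4$ and $\|u\|^2\le\pi^2\lambda/2$. Together these give $\E V^2\le5\bar\lambda^2$.

Since $V\ge0$, Chernoff's bound with $e^{-v}\le1-v+v^2/2$ shows that the mean of $N$ independent copies falls below $\E V-t$ with probability at most $\exp(-Nt^2/(2\E V^2))$. For $t=\bar\lambda/6$, this is at most $e^{-N/360}<M^{-KL}$. A union bound over $\omega$ proves the inequality. In particular, no nontrivial character equals $1$ on all the $g_i$, so they generate $\G$.
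\end{proof}

\begin{lemma}\label{lem:box}
Let $p_y(\theta)=2^L\one\{\theta_y\in A\}$. Then $H^2:=\sum_{\omega\ne0}|\hat p_y(\omega)|^2/\lambda(\omega)=O(K)$.
\end{lemma}

\begin{proof}
Only frequencies supported on component $y$ contribute. By Parseval's identity, $2^{-L}|\hat p_y|^2$ is a probability law on these frequencies. Its $L$ coordinates are independent. Each takes a given odd value $j$ with probability
\[
\frac{2}{M^2\sin^2(\pi j/M)}\ge\frac{2}{\pi^2j^2}.
\]
For real $t\in[1,L]$, the interval $(t,3t]$ contains at least $t/2$ odd integers, all below $M/2$. Counting both signs, each coordinate exceeds $t$ in absolute value with probability at least $1/(45t)$. The largest absolute coordinate $\zeta$ thus satisfies $\Prob(\zeta\le t)\le e^{-L/(45t)}$ for $t\in[1,L]$. Consequently,
\begin{align*}
\E\big[\zeta^{-2};\ \zeta\ge1\big]&=\int_1^\infty2t^{-3}\,\Prob(1\le\zeta\le t)\,dt\\
&\le\int_0^\infty2t^{-3}e^{-L/(45t)}\,dt+\frac1{L^2}=\frac{2\cdot45^2+1}{L^2}.
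\end{align*}
Since $\lambda(\omega)\ge8\zeta^2/M^2$, we get $H^2=O(2^LM^2/L^2)=O(2^Ln^2)=O(K)$.
\end{proof}

\begin{proposition}\label{prop:collapse}
Let $\psi$ map $\G$ to a real Hilbert space, with $\|\psi(\theta+g_i)-\psi(\theta)\|\le1$ for all $\theta$ and $i$. For all $1$-Lipschitz real functions $h_1,\dots,h_K$ on that space,
\[
\E\,h_{Y'}(\psi(\Theta))-\E\,h_Y(\psi(\Theta))\le c_1,
\]
where $c_1$ is an absolute constant.
\end{proposition}

\begin{proof}
Average the squared hypothesis over $\theta$ and $i$. Parseval's identity and Lemma~\ref{lem:generators} give
\begin{equation}\label{eq:parseval}
\sum_\omega\bar\lambda(\omega)\|\hat\psi(\omega)\|^2\le3 .
\end{equation}
Write $\psi=\psi_0+\psi_1$, where $\psi_0$ collects the frequencies with $\lambda(\omega)\le1$. Both parts are real, because $\lambda$ is even.

By \eqref{eq:parseval}, $\E_0\|\psi_1\|^2\le3$. The density of $\Theta$ is $\bar p=K^{-1}\sum_yp_y$, and $\E_0\bar p^2=1+(2^L-1)/K\le3$. Cauchy--Schwarz gives $\E\|\psi_1(\Theta)\|\le3$. Replacing $\psi$ by $\psi_0$ therefore changes the quantity of interest by at most $6$.

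For a function $F$ on $\G$, define its energy in component $y$ by
\[
\mathcal{E}_y(F)=\frac12\sum_{l\le L}\E_0\|F(\theta+e_{y,l})-F(\theta)\|^2=\sum_\omega\lambda_y(\omega)\|\hat F(\omega)\|^2,
\]
where the $e_{y,l}$ are the coordinate vectors. By \eqref{eq:parseval}, $\sum_y\mathcal{E}_y(\psi_0)\le3$. If $F=h_j\circ\psi_0$ for any label $j$, the first formula gives $\mathcal{E}_y(F)\le\mathcal{E}_y(\psi_0)$. Since $\lambda=\lambda_y$ on the support of $\hat p_y$, Cauchy--Schwarz yields
\[
\big|\E[F(\Theta)\mid Y=y]-\E_0F\big|=\Big|\sum_{\omega\ne0}\hat F(\omega)\overline{\hat p_y(\omega)}\Big|\le H\,\mathcal{E}_y(\psi_0)^{1/2}.
\]
Average this over $y$, first with $j=y$ and then with $j$ uniform. Both $\E h_Y(\psi_0(\Theta))$ and $\E h_{Y'}(\psi_0(\Theta))$ are then within $H\sqrt{3/K}$ of $K^{-1}\sum_j\E_0[h_j\circ\psi_0]$. By Lemma~\ref{lem:box}, $H\sqrt{3/K}=O(1)$.
\end{proof}

\subsection{Encoding the torus in Euclidean space}

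For $a\in\Z_M$, let $|a|$ be its cyclic distance to $0$. Define $\chi(a)\in\{0,1\}^{M/2}$ by
\[
\chi(a)_j=\one\big\{(a+j)\bmod M<M/2\big\},\qquad 0\le j<M/2 .
\]
Then $\|\chi(a)-\chi(a')\|^2=|a-a'|$. Applying $\chi$ to each coordinate maps $\Z_M^N$ into $\{0,1\}^{d_0}$, where $d_0=NM/2$.

The \emph{fiber} of $\theta\in\G$ is $\{z\in\Z_M^N:\sum_iz_ig_i=\theta\}$. It is nonempty by Lemma~\ref{lem:generators}. Call $\theta$ \emph{near $y$} if each coordinate of $\theta_y$ is within cyclic distance $n$ of $\{0,\dots,M/2-1\}$. We need three properties.
\begin{enumerate}
\item[(P1)] Adding $1$ to $z_i$ is a bijection from the fiber of $\theta$ to the fiber of $\theta+g_i$. It moves $\chi(z)$ by exactly $1$.
\item[(P2)] Let $z,z'$ lie in the fibers of $\theta,\theta'$, where $\theta$ is not near $y$ and $\theta'_y\in A$. Then $\|\chi(z)-\chi(z')\|>\sqrt{n}$. Indeed, the entries of the $g_i$ lie in $\{-1,0,1\}$, so $\sum_i|z_i-z'_i|\ge\max_l|\theta_{y,l}-\theta'_{y,l}|>n$.
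\item[(P3)] The expected number of labels that $\Theta$ is near is at most $1+k/2\le3k/4$. Indeed, given $Y\ne y$, it is near $y$ with probability $(\frac12+\frac{2n}{M})^L=2^{-L}(1+\frac1{2L})^L\le k/(2K)$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:lowernoise}(a)}

Take $K=k$. By (F1) and scaling, there are points $x(z)$, $z\in\Z_M^N$, in dimension $O(N\ln M)=O(k\ln^2k)$ such that
\[
\tfrac\epsilon2\|\chi(z)-\chi(z')\|\le\|x(z)-x(z')\|\le\epsilon\|\chi(z)-\chi(z')\|.
\]
Let $\rho=\epsilon\sqrt{n}/2$. Let $S_y$ be the set of points $x(z)$ with $z$ in the fiber of some $\theta$ with $\theta_y\in A$. The queries are $f_y(x)=\min\{\rho,\dist(x,S_y)\}$. On the fiber of $\theta$, we have $f_y=0$ if $\theta_y\in A$. By (P2), we have $f_y=\rho$ if $\theta$ is not near $y$.

Let $Q_\theta$ be the average of $P_{x(z)}$ over the fiber of $\theta$. By (P1), $\TV(Q_\theta,Q_{\theta+g_i})\le\delta_0$. Let $\psi(\theta)$ be the square root of the density of $Q_\theta$ with respect to $\sum_{\theta'}Q_{\theta'}$, divided by $\sqrt{2\delta_0}$. Since $\|\sqrt{p}-\sqrt{p'}\|^2\le2\TV(p,p')$, Proposition~\ref{prop:collapse} applies to $\psi$. Use the $1$-Lipschitz functions $h_y(u)=\|u\,\one\{w_y\ge\rho/2\}\|$. This gives
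\begin{equation}\label{eq:hellinger}
\E\sqrt{Q_\Theta(w_{Y'}\ge\rho/2)}-\E\sqrt{Q_\Theta(w_Y\ge\rho/2)}\le c_1\sqrt{2\delta_0}.
\end{equation}

Suppose the error is smaller than $\rho/20$. By Chebyshev's inequality, $P_x(|w_y-f_y(x)|\ge\rho/2)\le0.01$ for all $x$ and $y$. The second expectation in \eqref{eq:hellinger} is then at most $0.1$. By (P3), $\Theta$ is not near $Y'$ with probability at least $1/4$, so the first expectation is at least $0.24$. This is a contradiction once $\delta_0$ is small enough that $c_1\sqrt{2\delta_0}<0.14$. The error is therefore at least $\rho/20\ge\epsilon k^{1/4}/40$. \qed

\subsection{Proof of Theorem~\ref{thm:lowerfeatures}(a)}

\paragraph{Step 1: the distribution}
By scaling, it suffices to treat $R=\sqrt{n}\ge k^{1/4}$. Let $T=\lceil md_0^2\ln(3\sqrt{d_0})\rceil$. Given $(Y,\Theta)$, draw $Z_1,\dots,Z_T$ independently and uniformly from the fiber of $\Theta$, and set
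\[
X=T^{-1/2}\big(\chi(Z_1),\dots,\chi(Z_T)\big).
\]
Since $L^2n=O(\sqrt{K})$, we have $d_0=O(K^{3/2}\ln K)$. The dimension $Td_0$ is thus $O(mK^5)$, and we pad with zeros up to $d$.

Let $S_y$ be the support of $X$ given $Y=y$, and let $\C(x)=\{y:\dist(x,S_y)\le R\}$. This predictor contains $Y$ throughout $\B_R(X)$. Applying (P2) to each of the $T$ blocks shows that $y\in\C(X)$ only if $\Theta$ is near $y$. By (P3), $\E|\C(X)|\le k$. So the distribution is $(k,R)$-solvable.

\paragraph{Step 2: the features nearly depend on $\Theta$ alone}
Let $\varphi:\R^d\to\R^m$ be $1$-Lipschitz. For any $\theta\in\G$, let $\E_\theta$ denote expectation when the blocks are drawn from the fiber of $\theta$. Put $\psi(\theta)=\E_\theta\varphi(X)$. Applying (P1) to all blocks at once moves $X$ by $1$, so $\|\psi(\theta+g_i)-\psi(\theta)\|\le1$. We claim that
\begin{equation}\label{eq:concentration}
\E_\theta\|\varphi(X)-\psi(\theta)\|\le4 .
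\end{equation}

The vector $\varphi(X)$ lies within $\sqrt{d_0}$ of $\varphi(0)$. This ball is covered by $(3\sqrt{d_0})^m$ unit balls. One of them, with center $v$, therefore has probability at least $(3\sqrt{d_0})^{-m}$. Let $D$ be the least number of the $Z_j$ that must be replaced, within the fiber, to bring $\varphi(X)$ into that unit ball.

Changing one $Z_j$ changes $D$ by at most $1$. McDiarmid's inequality gives
\[
(3\sqrt{d_0})^{-m}\le\Prob_\theta(D=0)\le\exp\big(-2(\E_\theta D)^2/T\big).
\]
By the choice of $T$, it follows that $\E_\theta D\le T/d_0$. Replacing $D$ blocks moves $X$ by at most $\sqrt{Dd_0/T}$. Hence $\E_\theta\|\varphi(X)-v\|\le2$. Then also $\|\psi(\theta)-v\|\le2$, which proves \eqref{eq:concentration}.

\paragraph{Step 3: coverage and size}
The clipped heads $\tilde h_y=\min\{\epsilon,(h_y-q)_+\}$ are $1$-Lipschitz. By Proposition~\ref{prop:collapse} and \eqref{eq:concentration},
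\[
\E\,\tilde h_{Y'}(\varphi(X))-\E\,\tilde h_Y(\varphi(X))\le c_1+8 .
\]
The first expectation is at least $\epsilon\,(1-\Prob(s(X,Y')\le q+\epsilon))$. The second is at most $\epsilon\,(1-\Prob(s(X,Y)\le q))$. Thus
\[
\Prob(s(X,Y)\le q)\le\Prob(s(X,Y')\le q+\epsilon)+\frac{c_1+8}{\epsilon}.
\]
The probability on the right equals $\E|\{y:s(X,y)\le q+\epsilon\}|/K$. Since $R/k^{1/4}\ge1$, this gives \eqref{eq:lower}. \qed

\section{Proofs of Theorems~\ref{thm:lowernoise}(b) and~\ref{thm:lowerfeatures}(b)}
\label{app:square}

Let $B$ be uniform on $\{1,\dots,Q\}^k$ and let $Z$ be any random observation of $B$. Let $J$ be an independent uniform index in $\{1,\dots,k\}$, and put $Y=(J,B_J)$. Let $Y'$ be uniform on the same $kQ$ labels and independent of everything else. Since the $B_j$ are independent, the mutual information satisfies $I(Y;Z)=k^{-1}\sum_jI(B_j;Z)\le I(B;Z)/k$. By Pinsker's inequality, for any Borel sets $E_y$,
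\begin{equation}\label{eq:pinsker}
\Prob(Z\in E_Y)\le\Prob(Z\in E_{Y'})+\sqrt{I(B;Z)/(2k)} .
\end{equation}
By (F2), there are unit vectors $v_b$, $b\in\{1,\dots,Q\}^k$, in dimension $O(k\ln(2Q))$, at pairwise distances greater than $1$.

\begin{proof}[Proof of Theorem~\ref{thm:lowernoise}(b)]
Take $Q=2$, $\rho=\sigma\sqrt{k}/2$ and $x_b=\rho v_b$. Let $f_j(x)=\min\{\rho,\dist(x,\{x_b:b_j=1\})\}$. Then $f_j(x_b)$ equals $0$ if $b_j=1$ and $\rho$ if $b_j=2$. Let $Z$ be the answers on input $x_B$. Comparing with the input $0$ gives
\[
I(B;Z)\le\E\KL(P_{x_B}\,\|\,P_0)\le\rho^2/(2\sigma^2)=k/8 .
\]
Let $E_{(j,1)}=\{w:w_j<\rho/2\}$, and let $E_{(j,2)}$ be its complement. By \eqref{eq:pinsker}, $\Prob(Z\in E_Y)\le\frac12+\frac14$. So for some $b$ and $j$, the $j$-th answer misses $f_j(x_b)$ by at least $\rho/2$ with probability at least $1/4$. The error is therefore at least $\rho/4=\sigma\sqrt{k}/8$.
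\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerfeatures}(b)]
Take $Q=K/k$ and $X=2Rv_B$. The balls $\B_R(2Rv_b)$ are disjoint. Predicting $\{(j,b_j):j\le k\}$ on each of them shows that the distribution is $(k,R)$-solvable.

For $\nu>0$, let $Z=\varphi(X)+\nu\xi$, where $\xi$ is an independent standard Gaussian vector. Then
\[
I(B;Z)\le\E\|\varphi(X)-\varphi(0)\|^2/(2\nu^2)\le2R^2/\nu^2 .
\]
Let $E_y=\{z:h_y(z)\le q+\epsilon/2\}$. Because the heads are linear, $h_y(Z)-s(X,y)$ is a centered Gaussian of variance at most $\nu^2$, independent of $(X,Y,Y')$. By symmetry and Markov's inequality, each of its two tails beyond $\epsilon/2$ has probability at most $\nu/\epsilon$. Hence \eqref{eq:pinsker} gives
\[
\Prob(s(X,Y)\le q)\le\Prob(s(X,Y')\le q+\epsilon)+\frac{2\nu}{\epsilon}+\frac{R}{\nu\sqrt{k}} .
\]
With $\nu^2=R\epsilon/(2\sqrt{k})$, the last two terms sum to $2\sqrt2\,\big(R/(\epsilon\sqrt{k})\big)^{1/2}$.
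\end{proof}

\end{document}
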